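# Nested Meta Optimization for Portfolio Selection: Universal Portfolios Exist for Three Layers but Not for Four

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Portfolio selection algorithms are commonly combined by rebalancing among them with fixed weights, or by buying and holding them. Both operations produce new algorithms, so they can be nested. We ask how many layers can be nested before no online algorithm can compete with the best nested combination in hindsight. The answer is exactly three, for every market with bounded price relatives in which no stock is always the best. At three layers, we give a meta algorithm that competes with every convex combination of Cover's universal portfolios, over all priors. Its regret over $T$ days is $\tilde O(T^{1-\gamma})$, where $\gamma>0$ depends only on the number of stocks. The main step shows that, along any market sequence, every prior can be replaced by one with polynomially fewer than $T$ atoms. At four layers, every algorithm has linear regret.

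## 1. INTRODUCTION

It is rarely clear in advance which portfolio selection algorithm will do best, so one often runs a pool of them and combines their portfolios. Das and Banerjee [6] give meta algorithms that compete with the best fixed convex combination of a finite pool. Some members of their pool are combinations already. Cover's universal portfolio [4] buys and holds constant rebalanced portfolios (CRPs), and a CRP is a convex combination of stocks. Borodin et al. [3] also nest algorithms, with good empirical results.

These guarantees allow hindsight only for the weights in the top layer. The lower weights, such as Cover's prior, must be fixed in advance. In this paper, we ask: *if the weights in every layer are chosen in hindsight, with how many layers can an online algorithm compete?*

We count from the stocks upward and alternate the two operations. The top layer rebalances, since buying and holding a pool never beats its best member. One layer gives CRPs, and two give convex combinations of buy-and-hold portfolios. Three give convex combinations of universal portfolios with arbitrary priors. We prove the following.

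- **Three layers admit sublinear regret**, for any number $n$ of stocks and arbitrary bounded price relatives (Theorem 3).
- **Four layers force linear regret** in every market without a dominant stock (Theorem 4).
- **The third layer is expensive.** Its regret exponent tends to 1 at least exponentially fast in $n$ (Theorem 5).

To our knowledge, no sublinear bound was known for three layers in this setting. The closest question is that of Han et al. [9], who compete with parametric families of strategies, including Bayesian ones. Cuchiero et al. [5] compete with compact families of Lipschitz functions of the current market weights, whereas a universal portfolio depends on the whole history. Bounds based on the comparator's path length [12] do not help, because a universal portfolio with a two-point prior can move by a constant amount every day. Entropy methods [10] need a small cover of the class, and finding one is the difficulty. A grid at the posterior's natural resolution $T^{-1/2}$ has about $T^{(n-1)/2}$ points. Along a fixed sequence, Carathéodory's theorem leaves $O(nT)$ atoms. Neither count is sublinear when $n\ge3$.

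We obtain a sublinear count from a bound on the envelope of the successive posteriors. The envelope is a total sensitivity in the sense of Langberg and Schulman [11], and we use their sampling method. Our proof separates cells from lower-dimensional algebraic sets, in the spirit of polynomial partitioning [8].

Section 2 proves the envelope bound, and Section 3 applies it to portfolio selection. Section 4 contains the lower bounds, and Section 5 concludes.

## 2. ENVELOPES OF SLOWLY CHANGING POSTERIORS

Let $\Delta_n\subset\mathbb R^n$ be the probability simplex. A *flow* of length $T$, degree $m$ and speed $\lambda$ consists of a finite Borel measure $\mu$ on $\Delta_n$ and polynomials $F_1,\dots,F_T$ of degree at most $m$, such that:

- $\int e^{F_t}\,d\mu\le1$ for every $t$;
- on $\Delta_n$, each $F_{t+1}-F_t$ has absolute value at most $\lambda$ and is $\lambda$-Lipschitz for $\|\cdot\|_\infty$.

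Its *envelope* is
$$\int\max_{t\le T}e^{F_t}\,d\mu .$$
The envelope is at most $T$, and it is close to $T$ when the measures $e^{F_t}\mu$ are nearly disjoint probability distributions. We show that this cannot persist, whatever $\mu$ is. In this section, $C$ denotes constants depending only on $n$ and $\lambda$.

### 2.1 Two Tools

We first recall standard facts from real algebraic geometry. A subset of $\mathbb R^n$ has *complexity* at most $m$ if it is defined by a Boolean combination of sign conditions on polynomials whose degrees sum to at most $m$.

**Lemma 1** *For each $n$ there is a positive integer $a$ such that the following hold for every $m\ge2$ and every nonempty $V\subset\mathbb R^n$ of complexity at most $m$.*

*(i) The intersection of $V$ with any axis-parallel box has at most $m^a$ connected components, each of them semi-algebraic.*

*(ii) The frontier $\overline V\setminus V$ has complexity at most $m^a$ and dimension less than $\dim V$.*

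The polynomial bounds follow from cylindrical decomposition and quantifier elimination in a fixed number of variables [1, Chapters 5, 11 and 14]. The dimension statement is [2, Proposition 2.8.13].

The second tool treats polynomials that stay close to a common one. It uses the known bound of total sensitivity by linear dimension [11].

**Lemma 2** *Consider a flow of degree $m$, a Borel set $\sigma$, a time $s$, and a set of times $\mathcal T$. If $B\ge1$ and $|F_t-F_s|\le B$ on $\sigma$ for all $t\in\mathcal T$, then*
$$\int_\sigma\max_{t\in\mathcal T}e^{F_t}\,d\mu\le C(mB)^n .$$

PROOF. Let $P$ be the Taylor polynomial of $e^x$ of degree $D=\lceil10B\rceil$. For $|x|\le B$,
$$|e^x-P(x)|\le e^B\Big(\frac{eB}{D+1}\Big)^{D+1}\le\tfrac12e^{-B},$$
so $P(x)/e^x\in[\frac12,\frac32]$. The functions $h_t=P(F_t-F_s)e^{F_s}$ therefore have norm at most $3/2$ in $L^1(\mu|_\sigma)$. They lie in a subspace of dimension $N\le(mD+1)^n$.

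By Auerbach's lemma, this subspace has a basis of unit vectors $u_1,\dots,u_N$ whose coordinate functionals have norm one. Hence $e^{F_t}\le2h_t\le3\sum_i|u_i|$ almost everywhere on $\sigma$, and the integral is at most $3N$. □

### 2.2 Induction on Dimension

Suppose that two blocks of time both put mass on a small connected cell. The difference of their polynomials cannot be large throughout the cell. Either it is bounded there, and Lemma 2 applies, or the cell meets a level set of the difference. In the second case we move the mass onto a set of lower dimension. A greedy choice of reference blocks keeps the number of level sets small.

**Theorem 1** *For each $n$ there are $b>0$ and $c\in(0,1]$ such that every flow of length $T$, degree $m\ge n+1$ and speed $\lambda$ has envelope at most $Cm^bT^{1-c}$.*

PROOF. Fix $\lambda$. For $m\ge2$, let $E_j(T,m)$ be the supremum of the envelope over flows of length $T$ and degree $m$ whose measure is concentrated on a set $V\subset\Delta_n$ of dimension at most $j$ and complexity at most $m$. We prove by induction on $j$ that
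$$E_j(T,m)\le Cm^{b_j}T^{1-c_j},\tag{1}$$
with $b_j,c_j>0$ depending only on $n$ and $j$. The case $j=n-1$ gives the theorem, since $\Delta_n$ has complexity at most $n+1$.

For $j=0$, the set $V$ has at most $m^a$ points. Each contributes at most 1, so (1) holds with $c_0=1$.

Let $j\ge1$, and set
$$p=\lceil2/c_{j-1}\rceil,\qquad \ell=a+np+1,\qquad c_j=\frac1{\ell(n+2)^\ell},\qquad g=\lfloor T^{c_j}\rfloor .$$
If $g<m$, then $T\le mT^{1-c_j}$ and the trivial bound suffices. So assume $g\ge m$.

Let $\omega=g^p$, and partition $[0,1]^n$ into $\omega^n$ boxes of side $1/\omega$. A *cell* is a connected component of the intersection of $V$ with a box. There are at most $m^a\omega^n<g^\ell$ cells. Define time scales
$$W_0=g^\ell,\qquad W_i=W_{i-1}^{\,n+2}.$$
Each is a multiple of $\omega$ and of the preceding one, and $W_\ell=g^{1/c_j}\le T$.

**Claim.** There is $K=Cm^{b_j}$ with the following property for $0\le i\le\ell$. If $\mathcal S$ is a family of fewer than $g^i$ cells and $\mathcal W$ is an interval of $W_i$ times, then
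$$\int_{\bigcup\mathcal S}\max_{t\in\mathcal W}e^{F_t}\,d\mu\le\frac{iKW_i}{g}.\tag{2}$$

The claim implies (1). Indeed, $\{1,\dots,T\}$ is covered by at most $2T/W_\ell$ intervals of length $W_\ell$, so the envelope is at most $2\ell KT/g\le4\ell KT^{1-c_j}$.

We prove the claim by induction on $i$. For $i=0$ the family is empty. For $i\ge1$, write $W=W_i$ and $W'=W_{i-1}$, and split $\mathcal W$ into blocks of length $W'$. For a block $I$, let $F_I$ be the polynomial at its first time. Call a cell $\sigma\in\mathcal S$ *active* in $I$ if
$$\int_\sigma\max_{t\in I}e^{F_t}\,d\mu\ge1/g .$$
By the speed bound, such a cell satisfies
$$\int_\sigma e^{F_I}\,d\mu\ge e^{-\lambda W'}/g .\tag{3}$$

Initially no cell is assigned. While some block $J$ has at least $g^{i-1}$ active unassigned cells, declare $J$ a *reference block* and assign these cells to it. This creates fewer than $g$ reference blocks. Afterwards, every block has fewer than $g^{i-1}$ active unassigned cells.

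Let $B=(\lambda+1)W'$. We divide the pairs $(I,\sigma)$ into four classes. The left side of (2) is at most the sum of their contributions.

*(a) The cell $\sigma$ is not active in $I$.* These cells contribute at most $g^\ell/g\le W'/g$ per block, and at most $W/g$ in total.

*(b) The cell $\sigma$ is active in $I$ and unassigned.* Applying the claim for $i-1$ to each block bounds the total by $(i-1)KW/g$.

*(c) The cell $\sigma$ is active in $I$, is assigned to $J$, and $|F_I-F_J|\le B$ on $\sigma$.* Fix $\sigma$, which determines $J$. Every time $t$ in every such block satisfies $|F_t-F_J|\le(2\lambda+1)W'$ on $\sigma$. Lemma 2, applied to all these times together, gives $C(mW')^n$. Summing over the cells gives at most
$$Cg^\ell(mW')^n\le Cm^n(W')^{n+1}\le Cm^nW/g .$$

*(d) The cell $\sigma$ is active in $I$, is assigned to $J$, and meets*
$$A_{IJ}=V\cap\{(F_I-F_J)^2>B^2\}.$$
We first show that $\sigma\not\subset A_{IJ}$. Otherwise, by connectedness, one of $F_I-F_J$ and $F_J-F_I$ exceeds $B$ throughout $\sigma$. The cell is active in both blocks, so by symmetry we may assume it is the first. Then (3) gives
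$$\int_\sigma e^{F_I}\,d\mu\ge e^B\int_\sigma e^{F_J}\,d\mu\ge e^{W'}/g>1,$$
a contradiction.

Thus $\sigma\cap A_{IJ}$ is a nonempty, proper, relatively open subset of the connected set $\sigma$. It is not relatively closed, so $\sigma$ meets $V_{IJ}=\overline{A_{IJ}}\setminus A_{IJ}$. By Lemma 1, this subset of $\Delta_n$ has dimension at most $j-1$ and complexity at most $m'=(3m)^a$.

Fix $I$ and $J$, and let $U$ be the union of the corresponding cells. Let $\pi:U\to V_{IJ}$ send each cell to one of its own points in $V_{IJ}$. Split $I$ into intervals of length $\omega$, and consider one such interval $I'$, starting at time $s$. For $t\in I'$, the function $F_t-F_s$ is $\lambda\omega$-Lipschitz. Since $\pi$ moves points by at most $1/\omega$, it changes this function by at most $\lambda$.

Let $\nu$ be the image under $\pi$ of $e^{F_s}\mu|_U$, and put $F'_t=F_t-F_s-\lambda$. Then $\int e^{F'_t}d\nu\le\int_Ue^{F_t}d\mu\le1$, so $\nu$ and $(F'_t)_{t\in I'}$ form a flow on $V_{IJ}$. Using (1) for $j-1$ and $\omega^{c_{j-1}}\ge g^2$, we get
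$$\int_U\max_{t\in I'}e^{F_t}\,d\mu\le e^{2\lambda}E_{j-1}(\omega,m')\le Cm^{ab_{j-1}}\frac{\omega}{g^2}.$$
There are $W/\omega$ intervals $I'$ in all, and fewer than $g$ reference blocks. Hence class (d) contributes at most $Cm^{ab_{j-1}}W/g$.

Take $b_j=\max\{n,ab_{j-1}\}$. Classes (a), (c) and (d) together contribute at most $KW/g$, with $K=Cm^{b_j}$ independent of $i$. Adding class (b) proves (2). □

## 3. META OPTIMIZATION OVER ALL UNIVERSAL PORTFOLIOS

A *market* is a set $\mathcal R\subset(0,\infty)^n$ of possible vectors of price relatives. It is *$\bar u$-bounded* if $r(i)\le\bar u\,r(i')$ for all $r\in\mathcal R$ and all stocks $i,i'$. An algorithm $A$ chooses a portfolio $x_t\in\Delta_n$ from $r_1,\dots,r_{t-1}$, and its wealth is $S_T(A)=\prod_{t\le T}r_t^\top x_t$.

Given finitely many algorithms $A_h$ with portfolios $x_{t,h}$, and a probability vector $w$, their *convex combination* and their *buy-and-hold combination* play, respectively,
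$$\sum_hw_hx_{t,h}\qquad\text{and}\qquad\frac{\sum_hw_hS_{t-1}(A_h)\,x_{t,h}}{\sum_hw_hS_{t-1}(A_h)} .$$
Write $\mathrm{Co}(\mathcal F)$ and $\mathrm{BAH}(\mathcal F)$ for the sets of all such combinations of members of $\mathcal F$. Let $\mathcal F_0$ be the set of single stocks, and define
$$\mathcal F_1=\mathrm{Co}(\mathcal F_0),\qquad\mathcal F_{D+2}=\mathrm{Co}(\mathrm{BAH}(\mathcal F_D)).$$
The class $\mathcal F_D$ has $D$ layers, and the classes increase with $D$. The minimax regret against a class is
$$\mathrm{Reg}_T(\mathcal F)=\inf_A\ \sup_{r_1,\dots,r_T\in\mathcal R}\ \sup_{A'\in\mathcal F}\ \log\frac{S_T(A')}{S_T(A)} .$$

We identify $q\in\Delta_n$ with the corresponding CRP. The universal portfolio with Borel prior $\mu$ plays
$$x_t^\mu=\int q\,f_t(q)\,d\mu(q),\qquad f_t(q)=\frac{S_{t-1}(q)}{\int S_{t-1}\,d\mu}.$$
Let $\mathcal U$ be the class of all these algorithms. The finitely supported priors give $\mathrm{BAH}(\mathcal F_1)$, so $\mathcal F_3\subset\mathrm{Co}(\mathcal U)$.

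In this section the market is $\bar u$-bounded, and constants may depend on $n$ and $\bar u$. We set $\gamma=c/5$, with $c$ from Theorem 1. Thus $\gamma$ depends only on $n$.

**Sparse Priors:** We first apply the envelope bound to the posteriors of a universal portfolio.

**Theorem 2** *Let $T\ge T_0(n,\bar u)$. For every prior $\mu$ and every sequence $r_1,\dots,r_T$, there is a prior $\nu\propto\sum_{i=1}^se^{-z_i}\delta_{q_i}$, with $s=\lceil T^{1-2\gamma}\rceil$ and $z_i\in[0,T\log\bar u]$, such that*
$$\|x_t^\mu-x_t^\nu\|_1\le2nT^{-\gamma}\qquad\text{for all }t\le T .$$

PROOF. Rescale each $r_t$ to have largest entry 1. This changes no posterior, and it gives $r_t^\top q\in[1/\bar u,1]$. Let
$$m=\max\{n+1,\lceil\bar u\log(\bar uT)\rceil\},\qquad P(y)=-\sum_{i=1}^m\frac{(1-y)^i}{i}.$$
On $[1/\bar u,1]$ we have $-\log\bar u\le P\le0$ and $0\le P'\le\bar u$. Moreover,
$$0\le P(y)-\log y\le\bar ue^{-m/\bar u}\le1/T .$$

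Put $L_t(q)=\sum_{\tau<t}P(r_\tau^\top q)$ and $F_t=L_t-\log\int e^{L_t}d\mu$. With $\mu$, these polynomials form a flow of degree $m$ and speed $n\bar u$, and $f_t\le e^{1+F_t}$. Let $f^*=\max_{t\le T}f_t$. Theorem 1 gives
$$\mathcal E:=\int f^*\,d\mu=O\big(T^{1-5\gamma}\log^bT\big).$$

We now sample as in [11]. Draw $q_1,\dots,q_s$ independently from the distribution $f^*\mu/\mathcal E$, and set
$$y_t=\frac1s\sum_{i=1}^s\frac{\mathcal E\,f_t(q_i)}{f^*(q_i)}\,q_i .$$
Then $\mathbb Ey_t=x_t^\mu$. Each coordinate of each summand lies in $[0,\mathcal E]$ and has mean at most 1, so its variance is at most $\mathcal E$. By Bernstein's inequality, the probability that some coordinate of some $y_t$ deviates from its mean by more than $T^{-\gamma}$ is at most
$$2nT\exp\big(-sT^{-2\gamma}/(3\mathcal E)\big).$$
This is less than 1 for large $T$. Fix a sample with no such deviation.

Take $z_i=\log f^*(q_i)$. These lie in the stated range, because $f_1=1$ and $f_t\le\bar u^{T}$. For this prior, $x_t^\nu=y_t/\|y_t\|_1$. Hence $\|x_t^\nu-x_t^\mu\|_1\le2\|y_t-x_t^\mu\|_1\le2nT^{-\gamma}$. □

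**The Meta Algorithm:** The sparse prior depends on the future. We therefore put all sparse priors, suitably rounded, into one pool and apply the online gradient update of [6].

---

**Algorithm 1** Meta Optimization over Sparse Priors

1: Let $s=\lceil T^{1-2\gamma}\rceil$.

2: List all priors $\nu_1,\dots,\nu_k$ proportional to $\sum_{i=1}^se^{-z_i}\delta_{q_i}$, with $q_i\in\Delta_n\cap T^{-2}\mathbb Z^n$ and $z_i\in[0,T\log\bar u]\cap T^{-1}\mathbb Z$.

3: Initialize $w_{1,h}=1/k$ and $\eta=\log\big(1+\sqrt{2\log k/T}\big)$.

4: For $t=1,\dots,T$

5: &emsp; Play $x_t=\sum_hw_{t,h}\,x_t^{\nu_h}$ and observe $r_t$.

6: &emsp; Set $w_{t+1,h}\propto w_{t,h}\exp\big(\eta\,r_t^\top x_t^{\nu_h}/(2\bar u\,r_t^\top x_t)\big)$.

---

The gradient of $-\log r_t^\top x$ has $\ell_\infty$ norm at most $\bar u$ on $\Delta_n$. By [6, Theorem 1], the regret of Algorithm 1 against every convex combination of its pool is therefore at most
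$$2\bar u\big(\sqrt{2T\log k}+\log k\big).\tag{4}$$

**Theorem 3** *On every $\bar u$-bounded market, Algorithm 1 has regret $O(T^{1-\gamma}\sqrt{\log T})$ against $\mathrm{Co}(\mathcal U)$, and hence against $\mathcal F_3$.*

PROOF. Fix the market sequence and a comparator $\sum_hw_hx_t^{\mu_h}$. Replace each $\mu_h$ by the prior from Theorem 2. Then round its parameters to the grids in line 2, changing each $q_i$ by at most $n/T^2$ in $\ell_1$ and each $z_i$ by at most $1/T$.

For $t\le T$, the function $\log S_t(q)$ is $\bar uT$-Lipschitz in $\ell_1$. Rounding therefore changes each posterior weight by a factor $e^{O(1/T)}$, and each portfolio by $O(1/T)$.

We obtain a convex combination of the pool that is within $O(T^{-\gamma})$ of the comparator on every day. Their log-wealths differ by $O(T^{1-\gamma})$. Since $\log k=O(T^{1-2\gamma}\log T)$, adding (4) proves the theorem. □

The horizon need not be known. From any day onward, a universal portfolio is again a universal portfolio, with its current posterior as prior. Restarting Algorithm 1 with doubling horizons therefore gives the same order of regret.

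## 4. LOWER BOUNDS

Both lower bounds use a random market sequence in which no algorithm has larger expected log-wealth than a fixed CRP. We then build, in hindsight, a nested combination that does better than this CRP.

### 4.1 Four Layers

A stock $i$ is *dominant* if $r(i)=\max_{i'}r(i')$ for all $r\in\mathcal R$. Holding a dominant stock gives zero regret against every $\mathcal F_D$. In all other markets, the following lemma provides a suitable distribution.

**Lemma 3** *If no stock is dominant, there are a finitely supported distribution $p$ on $\mathcal R$, a portfolio $q$ maximizing $\mathbb E_p\log r^\top q$, and two stocks in the support of $q$ with different values of $\mathbb E_p\log r(i)$.*

PROOF. For each stock, choose a vector in $\mathcal R$ on which it is not the best, and let $\mathcal R'$ be the set of chosen vectors. Write $v^i=(r(i))_{r\in\mathcal R'}$. For $p$ with full support on $\mathcal R'$, the strictly concave function $\sum_rp(r)\log v(r)$ has a unique maximizer $v_p$ on the convex hull of the $v^i$. This maximizer is continuous in $p$.

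If $v_p$ were always one of the $v^i$, it would be constant. Letting $p$ approach each point mass would then show that one stock is dominant on $\mathcal R'$. So $v_p\notin\{v^1,\dots,v^n\}$ on a nonempty open set of distributions.

Choose $p$ in this set and outside the finitely many hyperplanes $\mathbb E_p\log r(i)=\mathbb E_p\log r(i')$ with $v^i\ne v^{i'}$. Any portfolio representing $v_p$ has the required properties. □

**Theorem 4** *In every market without a dominant stock, $\mathrm{Reg}_T(\mathcal F_4)=\Omega(T)$.*

PROOF. Draw the $r_t$ independently from the distribution $p$ of Lemma 3. Number the two stocks so that $\mathbb E\log r(1)>\mathbb E\log r(2)$. We measure all wealth and returns relative to the CRP $q$. Optimality of $q$ gives $\mathbb E[r(i)/r^\top q]\le1$ for every $i$. Hence the wealth of any algorithm is a supermartingale, and its expected logarithm is at most 0.

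Put
$$\xi_t=\frac{r_t(1)-r_t(2)}{r_t^\top q},\qquad Y_t=\prod_{s\le t}\frac{r_s(1)}{r_s(2)}.$$
Fix $\alpha\in(0,q(2)]$ such that $\alpha|\xi_t|\le1/2$ always. Fix also an outcome $r^+$ in the support of $p$ on which $\xi_t=\xi^+>0$.

*The first two layers.* For a time $\tau$, buy and hold stocks 1 and 2 in the initial ratio $1:Y_\tau$. The share of stock 1 on day $t$ is
$$\sigma_t^\tau=\frac{Y_{t-1}}{Y_{t-1}+Y_\tau}.$$
Give this algorithm weight $\alpha$, and give the single stocks the weights $q-\alpha e_2$. The resulting $A_\tau\in\mathcal F_2$ plays $q+\alpha\sigma_t^\tau(e_1-e_2)$ and has daily return $1+\alpha\sigma_t^\tau\xi_t$.

Let $Q_\tau=\sum_{s=0}^{\tau-1}Y_s/Y_\tau$. By time reversal, $Q_\tau$ has the law of $\sum_{s=1}^\tau1/Y_s$. This series converges almost surely, by the law of large numbers. So there is $K\ge1$ with $\Pr(Q_\tau\le K)\ge1/2$ for all $\tau$. On that event,
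$$|\log S_t(A_\tau)|\le\sum_{s\le\tau}\sigma_s^\tau\le K\qquad\text{for all }t\le\tau .\tag{5}$$

*The third layer.* Let $H$ be an integer to be chosen. Call a multiple $\tau\in[0,T-H]$ of $H$ *good* if $Q_\tau\le K$ and the next $H$ outcomes all equal $r^+$. Let $\tau_1<\dots<\tau_N$ be the good times. Then
$$\mathbb EN\ge\tfrac12\,p(r^+)^H\lfloor T/H\rfloor .$$

Buy and hold the algorithms $A_{\tau_j}$ with weights $2^{-j}$, together with $q$ with weight $2^{-N}$. Write the daily return of this fund as $1+u_t$. Then $|u_t|\le1/2$, and the holding in $q$ ensures
$$\sum_{t\le T}\log(1+u_t)\ge-N\log2 .\tag{6}$$

Consider a day $t\in(\tau_j,\tau_j+H]$. For $i\le j$ we have $Y_{t-1}\ge Y_{\tau_j}\ge Y_{\tau_i}/K$, so $\sigma_t^{\tau_i}\ge1/(1+K)$. At the start of the day, the holding in $A_{\tau_j}$ is worth at least $2^{-j}e^{-K}$, by (5) and because it has only gained since $\tau_j$. The later algorithms and $q$ are together worth at most $2^{-j}e^K$, again by (5). Thus
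$$u_t\ge\beta:=\frac{\alpha\xi^+}{(1+K)(1+e^{2K})}.$$
The constant $\beta$ does not depend on $H$.

*The fourth layer.* Rebalance equally between this fund and $q$. The resulting member of $\mathcal F_4$ has daily return $1+u_t/2$, and it earns the excess growth of rebalancing [7]. Indeed, $(1+u/2)^2\ge(1+u)(1+u^2/6)$ for $|u|\le1/2$. By (6), its log-wealth is at least
$$\frac N2\Big(H\log(1+\beta^2/6)-\log2\Big).$$
Choose the constant $H$ so that this is at least $N$. The expected regret is then at least $\mathbb EN=\Omega(T)$. □

Theorems 3 and 4 answer our question.

**Corollary 1** *In a bounded market without a dominant stock, $\mathrm{Reg}_T(\mathcal F_D)=o(T)$ if and only if $D\le3$.*

### 4.2 Three Layers

We finally show that the exponent in Theorem 3 must approach 1 as $n$ grows. The prior will act as a lookup table, and the market will steer the posterior through its addresses.

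**Theorem 5** *For every $d\ge1$ there is a 2-bounded market with $d+4$ stocks such that, for all $T\ge2$,*
$$\mathrm{Reg}_T(\mathcal F_3)\ge\frac{c'\,T^{1-2/(2^d+1)}}{d^6\log^2T}-1,$$
*where $c'>0$ is an absolute constant.*

PROOF. The stocks are cash, two *coin* stocks, and *address* stocks numbered $0,\dots,d$. Exactly one stock moves each day. On a steering day, an address stock halves. On a coin day, a coin stock is multiplied by $1+\epsilon_t/2$, where $\epsilon_t$ is a fresh fair sign. The wealth of every algorithm is a supermartingale, so its expected logarithm is at most 0. In particular, the minimax regret is nonnegative.

Set
$$K=\lceil T^{1/(2^d+1)}\rceil,\quad M=\lceil32d\log T\rceil,\quad h=6d(d+1)MK,\quad N=\Big\lfloor\frac T{2h^2}\Big\rfloor .$$
It suffices to prove regret at least $T/(9216h^2)$ when $N\ge1$, since this quantity is below 1 when $N=0$.

Let $s_l=K^{2^{l-1}}$ for $1\le l\le d$. Then $s_l=Ks_1\cdots s_{l-1}$ and $s_1\cdots s_d\ge T/K^2\ge N$. The *addresses* are the first $N$ points of $\prod_l\{0,\dots,s_l-1\}$ in counting order, with the first coordinate changing fastest.

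*The market sequence.* Let $n_l$ count the halvings of address stock $l$ so far, and put $\zeta_l=n_0-n_l$ for $l\ge1$. For each address $b$ in turn, steer to $\zeta_l=Ms_lb_l$ for all $l$, and then run a *phase* of $h^2$ coin days.

Decreasing $\zeta_l$ by one takes one day. Increasing it by one takes $d$ days, on which the other address stocks halve. Coordinate $l$ of the address is incremented at most $NK/s_l$ times, and its total decrease is no larger than its total increase. There are therefore at most $d(d+1)MKN=Nh/6$ steering days. The schedule fits in $T$ days, and we extend the last phase to fill them.

Let $Z_i$ be the sum of $\log(1+\epsilon_t/4)$ over the days so far on which coin $i$ moved. On each coin day, move the coin with the larger $Z_i$, choosing coin 1 in a tie. If $D=|Z_1-Z_2|$ before the move and $D'$ is its value afterwards, then
$$\mathbb E\big[e^{D'/2}\mid\text{past}\big]\le\frac{\sqrt{5/4}+\sqrt{3/4}}2\,e^{D/2}+\sqrt{4/3}\le0.993\,e^{D/2}+1.2 .$$
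Hence $\mathbb Ee^{D/2}\le200$ at all times.

*The prior.* Let $G_{b,i}$ be the sum of the signs of coin $i$ during phase $b$, and let $i(b)$ maximize it. The sum $G_{b,1}+G_{b,2}$ has mean zero. The difference $G_{b,1}-G_{b,2}$ is a simple random walk of at least $h^2$ steps. By Khintchine's inequality,
$$\mathbb E\,G_{b,i(b)}=\tfrac12\,\mathbb E|G_{b,1}-G_{b,2}|\ge\frac h{2\sqrt2}\ge\frac h3 .$$

For an address $a$, put $y_l=a_l/(4ds_l)$ for $l\ge1$, and $y_0=\frac14-\sum_{l\ge1}y_l$. The CRP $q_a$ holds $1/2$ in coin $i(a)$ and $2(1-e^{-y_l})$ in address stock $l$. Its address holdings total at most $1/2$, and the remainder is cash. Its log-wealth is
$$Z_{i(a)}-n_0/4+\sum_{l\ge1}\zeta_ly_l .$$

Give $q_a$ prior weight proportional to $\exp(-M\|a\|_2^2/(8d))$. During phase $b$, its posterior weight is then proportional to
$$\exp\big(Z_{i(a)}-M\|a-b\|_2^2/(8d)\big).$$
The posterior mass outside $q_b$ is at most
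$$\min\{1,Ne^{D-M/(8d)}\}\le\sqrt N\,e^{D/2}\,T^{-2},$$
whose expectation is at most $200T^{-3/2}$.

*The comparator.* Write the daily return of this universal portfolio as $1+u_t$, so that $|u_t|\le1/4$. The net returns of $q_b$ in phase $b$ sum to $G_{b,i(b)}/4$. Subtracting the steering days and the effect of the stray posterior mass gives
$$\mathbb E\sum_tu_t\ge\frac{Nh}{12}-\frac{Nh}{24}-\frac{100}{\sqrt T}\ge\frac{Nh}{48}\ge\frac T{192h}.$$
Here we used $h\ge500$ and $T\ge2h^2$.

Rebalance with weight $\beta=1/(24h)$ on this universal portfolio and the rest on cash. This algorithm belongs to $\mathcal F_3$. Since $\log(1+\beta u_t)\ge\beta u_t-\beta^2/16$, its expected log-wealth is at least $T/(9216h^2)$. □

Taking $d=\lceil\log_2\log T\rceil$ shows that $O(\log\log T)$ stocks already force regret $T/\mathrm{polylog}(T)$ at three layers.

## 5. CONCLUSIONS

We have determined how many layers of rebalancing and buy-and-hold an online algorithm can compete with. In every bounded market without a dominant stock, three layers admit sublinear regret and four do not. In particular, one algorithm matches the growth rate of the best convex combination of all of Cover's universal portfolios, on every sequence of bounded price relatives.

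The threshold is exact, but we have not determined the optimal rate at three layers. In our upper bound, $1/\gamma$ grows like a tower of exponentials of height $O(n)$, while Theorem 5 shows only that $\gamma\le2^{5-n}$ is necessary for $n\ge5$. Algorithm 1 also uses a pool of superpolynomial size. Closing the gap and finding an efficient algorithm remain open.
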